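\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\RF}{\mathsf{F}}
\newcommand{\RU}{\mathsf{U}}
\newcommand{\RK}{\mathsf{K}}
\newcommand{\RJ}{\mathsf{J}}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\Zw}{\mathsf{Z}_{\mathrm{w}}}
\newcommand{\CW}{C_{\mathrm{W}}}
\newcommand{\CO}{C_{\mathrm{O}}}
\newcommand{\CL}{C_{\mathrm{lin}}}
\newcommand{\RL}{R_{\mathrm{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\title{Secret Key Agreement and Secure Omniscience of General PIN Sources over Large Fields: A Constant Gap for Almost All Linear Wiretappers, and Unbounded Gains over Linear Schemes}
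\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been conjectured that the wiretap secret key capacity of every finite linear source is attained through secure omniscience, and by linear communication. We give a nonlinear, non-interactive omniscience scheme for all such sources. Over a large field it approaches the capacity unless the source satisfies linear relations with small integer coefficients. For every pairwise independent network (PIN), and all but a fraction of the linear wiretappers that vanishes as the field grows, this determines the capacity and the minimum leakage rate to within a number of bits independent of the field size. The conjectured duality then holds to the same accuracy, and exactly over extension fields of high degree. For certain wiretappers on an $m$-user PIN over a large prime field, the scheme beats all linear schemes by a factor $\Omega(\log m)$. We also show that on hypergraphical sources linear schemes never lose more than a factor $6\sqrt m$. The exact duality for all finite linear sources is not settled here.
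\end{abstract}

\section{Introduction}

Csisz\'ar and Narayan \cite{CN} showed that, against an eavesdropper without side information, a group of users can obtain a secret key of maximum rate by first attaining omniscience. With side information, the corresponding capacity $\CW$ is known in general only through bounds \cite{CN,GA}. Chan et al.\ \cite{CKVZ} proposed to approach it through \emph{secure omniscience}, in which the users learn the whole source while leaking information about it at the least possible rate $\RL$. Whatever is not leaked can be turned into a key. The two problems are called dual when this key has rate $\CW$.

Duality holds for finite linear sources (FLS) with two users \cite{CKVZ}. Vippathalla, Chan, Kashyap and Zhou \cite{tree} proved it for the pairwise independent network (PIN) model \cite{PIN} on a tree with a linear wiretapper. Their scheme is linear and non-interactive, and it is aligned with the wiretapper's observation. They conjectured that both duality and the optimality of linear schemes extend to every FLS, and singled out the general PIN model as a case that resisted their method. In later work they proved duality whenever a perfect linear scheme attains $\CW$ \cite{journal}. They also characterized the positivity of $\CW$, and found its value for minimally connected hypergraphical sources \cite{positivity}. A different tree model, with independent noisy leakage on the edges, was solved in \cite{PS}.

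In this paper we go beyond trees by giving up linearity. Each user publishes its entire observation after shifting it by a private combination, with \emph{small integer coefficients}, of directions that the wiretapper cannot see. For an arbitrary FLS, we compare three minima of a single ratio defined on subspaces of $\Fq^m$, where $m$ is the number of users. The minimum over all subspaces is the best linear rate. The minimum over the subspaces defined by partitions of the users is an upper bound on $\CW$. Our scheme nearly attains the minimum over the subspaces spanned by small integer vectors. Since there are few of these, the last two minima often agree. This has the following consequences.
\begin{itemize}
\item For every PIN, every wiretapper rank, and all but an $O(q^{-1/2})$ fraction of the wiretapper matrices over $\Fq$, we determine $\CW$ and $\RL$ to within a gap independent of $q$. The gap is zero when $\Fq$ has degree at least $2m^2$ over its prime field.
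\item A constant gap also holds, over large prime fields, for almost all members of any sufficiently symmetric polynomial family of FLS.
\item On some PIN sources over large prime fields, linear schemes attain only an $O(1/\log m)$ fraction of $\CW$, while our scheme is within a constant number of bits of it. On every hypergraphical source, linear schemes attain at least a $1/(6\sqrt m)$ fraction.
\end{itemize}
Thus, on general PIN sources over large fields, the duality half of the conjecture holds up to a constant for almost all wiretappers, whereas the linearity half fails by an unbounded factor. We do not prove or disprove exact duality for all FLS.

The use of small integers to separate signals that are dependent over the ambient field is borrowed from real interference alignment \cite{EO,MOMK}, which has also been applied to secrecy \cite{XU}. Rational channel gains are exceptional there, much as small integer relations are here. Subfields play a similar role for interference networks over finite fields \cite{KJ}. That linear codes can be insufficient is well known in network coding \cite{DFZ}.

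Section~\ref{sec:problem} describes the model and gives an example. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} lists what remains open.

\section{Problem formulation}\label{sec:problem}

Let $V=[m]$, $m\ge2$, be the set of users. User $i$ observes $\RZ_i^n$ and the wiretapper observes $\Zw^n$, where $(\RZ_V^n,\Zw^n)$ consists of $n$ i.i.d.\ copies of a finite-valued source $(\RZ_V,\Zw)$. The users may use independent private randomness, and they discuss in public for any number of rounds. The transcript is denoted by $\RF$. It is \emph{non-interactive} if no message depends on earlier ones. Logarithms are to base $2$.

\subsection{Secure omniscience}
In an omniscience scheme, every user recovers $\RZ_V^n$ with probability tending to one. The minimum leakage rate $\RL$ is the infimum of $\limsup_n\frac1nI(\RF\wedge\RZ_V^n|\Zw^n)$ over these schemes. It is convenient to work with
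\[
\CO:=H(\RZ_V|\Zw)-\RL\ge0 .
\]
Omniscience is \emph{perfect} \cite{NN} if the recovery has no error. The communication is \emph{perfectly aligned} \cite{tree} if $\Zw^n$ is a function of $\RF$.

\subsection{Secret key agreement}
In a key agreement scheme, the users' outputs all equal a random variable $\RK\in\mathcal K$ with probability tending to one, and $\log|\mathcal K|-H(\RK|\RF,\Zw^n)\to0$. The wiretap secret key capacity $\CW$ is the supremum of $\liminf_n\frac1n\log|\mathcal K|$. Duality is the statement $\CO=\CW$.

\subsection{Finite linear source with linear wiretapper}
In an FLS, each $\RZ_i\in\Fq^{n_i}$ and $\Zw=\RX\boldsymbol W$ are linear functions of a uniform vector $\RX$ over $\Fq$. Throughout, $p$ is the characteristic of $\Fq$. We describe the source by two subspaces
\[
N\subseteq G\subseteq\textstyle\prod_{i\in V}\Fq^{n_i},
\]
where $G$ is the support of $\RZ_V$ and $N$ is its support given $\Zw=0$. Given $\Zw$, the vector $\RZ_V$ is uniform on a coset of $N$. This coset is a sufficient statistic for the wiretapper, so we assume $\Zw=\RZ_V+N$. In particular, $H(\RZ_V|\Zw)=\dim N\cdot\log q$.

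The source is \emph{hypergraphical} if $\RX=(\RY_e:e\in E)$, where $\RY_e\in\Fq^{n_e}$, each edge $e$ is a set of users, and $\RZ_i=(\RY_e:i\in e)$. It is a \emph{PIN} if every edge has two users.

As in \cite{tree}, a communication is \emph{linear} if each message is an $\Fq$-linear function of the sender's observations and the earlier messages. We write $\CL$ for the supremum of the key rates achievable with linear communication. The block length is unrestricted, and the key need not be a linear function.

\subsection{Motivating example}\label{sec:example}
Let $p\ge17$ be prime, $B=\lfloor\sqrt p/2\rfloor$ and $\alpha=2B$. Let $(\RZ_1,\RZ_2,\RZ_3)$ be uniform on the triples in $\Fp^3$ with sum zero, and let $\Zw=\RZ_2+\alpha\RZ_3$. Then $N$ is spanned by $g=(\alpha-1,-\alpha,1)$. We will see that $\CL=0$.

Let user $i$ draw $\RU_i$ uniformly from $\{0,\dots,B-1\}$ and announce $\RF_i=\RZ_i-\RU_ig_i$. Then
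\[
\RF_1+\RF_2+\RF_3=2B(\RU_2-\RU_1)-(\RU_3-\RU_1).
\]
As an integer, the right side has absolute value less than $p/2$, so this one symbol determines both differences. Each user therefore finds all the $\RU_i$ and becomes omniscient.

The wiretapper's view is a function of the two differences and of $\RZ_V-\RU_1g$, and the latter is independent of the $\RU_i$. The differences take at most $3B^2$ values, so at least $\log(B/3)\ge\frac12\log p-4$ bits stay hidden. Even without side information, the capacity is only $\frac12\log p$.

\section{Main results}\label{sec:results}

We use two known bounds, valid for any source.

\begin{proposition}[{\cite[Theorem 1]{CKVZ}}]\label{prop:pa}
$\CO\le\CW$.
\end{proposition}

\begin{proposition}[{\cite[Theorems 2 and 4, Example 4]{CN}}]\label{prop:cn}
If $\RJ$ is a function of $\Zw$ and $\cP$ is a partition of $V$ with $|\cP|\ge2$, then
\[
\CW\le\frac1{|\cP|-1}\Big[\sum_{C\in\cP}H(\RZ_C|\RJ)-H(\RZ_V|\RJ)\Big].
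\]
\end{proposition}

For $c\in\Fq^m$ and $z=(z_1,\dots,z_m)$, put
\[
c*z:=(c_1z_1,\dots,c_mz_m).
\]
The same notation is used for blocks of length $n$. For a subspace $D\subseteq\Fq^m$, let $D*N$ be the span of all $c*z$ with $c\in D$ and $z\in N$.

\begin{definition}
Let $\cD$ be the set of subspaces of $\Fq^m$ that contain the all-one vector $\one$ and have dimension at least $2$. Put
\[
d(D):=\dim D-1,\qquad f(D):=\dim\frac{G+D*N}{G}.
\]
We denote the minimum of $f(D)/d(D)$
\begin{itemize}
\item by $\rho_\Pi$, when $D$ ranges over the spaces $D_\cP$ of vectors constant on each block of a partition $\cP$, $|\cP|\ge2$;
\item by $\rho_B$, when $D$ ranges over the set $\cD_B$ of members of $\cD$ spanned by integer vectors whose entries have absolute value less than $B$;
\item by $\rho_{\mathrm{all}}$, when $D$ ranges over all of $\cD$.
\end{itemize}
\end{definition}

If the users shift the source along $N$ by unequal amounts, the result may leave $G$. The number $f(D)$ counts the parity checks that can detect this when the pattern of amounts lies in $D$. Clearly $\rho_{\mathrm{all}}\le\rho_B\le\rho_\Pi$ for $B\ge2$. Our coding theorem is the following.

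\begin{theorem}\label{thm:main}
For every FLS over $\Fq$ and every integer $B$ with $2\le B\le p$,
\[
\Big(1-\frac{\log4m}{\log4B}\Big)\rho_B\log q\le\CO\le\CW\le\rho_\Pi\log q .
\]
If $B=p$, the factor in parentheses can be replaced by $1$. The lower bounds are achieved by non-interactive schemes with private randomness, perfect omniscience and perfect alignment.
\end{theorem}

So if $\rho_B=\rho_\Pi$ for some $B$ with $\log B$ much larger than $\log m$, then $\CO$ and $\CW$ are both determined up to a factor close to one. This is the precise meaning of the absence of small integer relations. Linear schemes, in contrast, are limited by every subspace.

\begin{lemma}\label{lem:linear}
For every FLS, $\CL=\rho_{\mathrm{all}}\log q\le\CO$.
\end{lemma}

The formula has the shape of the shrunk-subspace description of non-commutative rank \cite{FR,DM}. The Appendix gives a direct proof. In Section~\ref{sec:example}, the vector $c=(0,1,\alpha)$ satisfies $c*g\in G$, which gives $\CL=0$.

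We next apply Theorem~\ref{thm:main} to a general PIN. Put $M=\sum_en_e$ and
\[
s:=\min_{\cP:|\cP|\ge2}\frac1{|\cP|-1}\sum_{e\text{ crossing }\cP}n_e .
\]
Without side information, the capacity is $s\log q$ \cite{PIN}.

\begin{theorem}\label{thm:pin}
Consider any PIN over $\Fq$, let $0\le n_w\le M$, and put $r=\min\{s,M-n_w\}$. For all but at most a fraction $2^{m^2+2}M/\sqrt q$ of the $M\times n_w$ wiretapper matrices of rank $n_w$,
\[
r\log q-2m^2r\log4m\le\CO\le\CW\le r\log q .
\]
If $q\ge p^{2m^2}$, then for the same matrices
\[
\CW=r\log q,\qquad\RL=(M-n_w-r)\log q .
\]
\end{theorem}

These expressions extend those found in \cite{tree} for irreducible tree-PIN sources. On other graphs they can be out of reach of linear schemes.

\begin{example}
Take the complete graph on four users with one edge removed, $n_e=1$ and $n_w=3$. Here $r=5/3$, so $\CW=\frac53\log q-O(1)$ for almost all wiretappers. Now fix any wiretapper of rank $3$, and let $g_1,g_2$ be a basis of $N$. The map $(c_1,c_2)\mapsto c_1*g_1+c_2*g_2 \bmod G$ sends the six-dimensional space $(\Fq^4/\langle\one\rangle)^2$ into a five-dimensional one. A nonzero element of its kernel gives $D=\langle\one,c_1,c_2\rangle$ with $f(D)\le2d(D)-1$ and $d(D)\le2$. Hence $\CL\le\frac32\log q$.
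\end{example}

Theorem~\ref{thm:main} also handles structured wiretappers and sources that are not PIN.

\begin{definition}
A \emph{polynomial family} is a pair of matrices $\boldsymbol L(t),\boldsymbol H(t)$ over $\mathbb Z[t]$, $t=(t_1,\dots,t_\ell)$, with $\boldsymbol L\boldsymbol H=\boldsymbol0$. The columns of $\boldsymbol L$, and the corresponding rows of $\boldsymbol H$, are divided among the users. Each $t\in\Fp^\ell$ defines an FLS in which $G$ is the left nullspace of $\boldsymbol H(t)$ and $N$ is the row space of $\boldsymbol L(t)$.

The same rule defines a pair $(G,N)$ over $\QQ(t)$. We write $\bar f(D)$ for its function $f$, evaluated on subspaces $D\subseteq\QQ^m$. A permutation of the users is a \emph{symmetry} if its effect on this pair is that of some permutation of the variables, up to invertible linear maps on the individual users' coordinates.
\end{definition}

\begin{theorem}\label{thm:family}
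Suppose a polynomial family has a group of symmetries that is doubly transitive, or that is transitive with $m$ prime. Put $r=\bar f(\QQ^m)/(m-1)$. There is a constant $\kappa$, depending only on the family, such that for every prime $p$ and all but at most a fraction $\kappa/\sqrt p$ of the $t\in\Fp^\ell$,
\[
r\log p-\kappa\le\CO\le\CW\le r\log p .
\]
\end{theorem}

Our last theorem bounds the loss of linear schemes from both sides.

\begin{theorem}\label{thm:gap}
(a) For every $m\ge4$ and every prime $p$ sufficiently large in terms of $m$, the PIN on the complete graph with one symbol of $\Fp$ per edge has a linear wiretapper for which
\[
\CO>0\quad\text{and}\quad\CL\le\frac6{\log m}\,\CO ,
\]
and $\CW-\CO$ is bounded by a constant depending only on $m$.

(b) For every hypergraphical source with a linear wiretapper, over any finite field, $\CL\ge\CW/(6\sqrt m)$.
\end{theorem}

The field in part (a) is prime, so the loss cannot be avoided by coding over a subfield.

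\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Converse part.} Fix a partition $\cP$, and let $N_C$ be the projection of $N$ on the coordinates of the users in $C\in\cP$. Then $D_\cP*N=\prod_CN_C$. With $\bar N=G\cap\prod_CN_C$, it follows that
\[
f(D_\cP)=\sum_{C\in\cP}\dim N_C-\dim\bar N .
\]
Since $N\subseteq\bar N$, the coset $\RJ=\RZ_V+\bar N$ is a function of $\Zw$, and $\bar N$ projects onto each $N_C$. So $H(\RZ_C|\RJ)=\dim N_C\log q$ and $H(\RZ_V|\RJ)=\dim\bar N\log q$. Proposition~\ref{prop:cn} gives $\CW\le\rho_\Pi\log q$, and Proposition~\ref{prop:pa} gives $\CO\le\CW$.

\emph{Achievability part.} We allow any set of coefficients.

\begin{lemma}\label{lem:scheme}
Let $A\subseteq\Fq$, $|A|\ge2$, and $a=|A+A-A-A|$. For independent uniform $\RU_1,\dots,\RU_m\in A$, put
\[
h=H(\RU_1\,|\,\RU_2-\RU_1,\dots,\RU_m-\RU_1).
\]
Let $\rho$ be the minimum of $f(D)/d(D)$ over those $D\in\cD$ spanned by $\one$ and vectors in $(A-A)^m$. Then
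\[
\CO\ge\frac h{\log a}\,\rho\log q ,
\]
by non-interactive schemes with perfect omniscience and perfect alignment.
\end{lemma}

\begin{proof}
If $\rho=0$, the users reveal everything. Otherwise put $K=|\cD|+2$ and, for large $n$, let $k$ be the largest integer with
\begin{equation}\label{eq:k}
a^kq^{-n\rho}\le1/K .
\end{equation}

\emph{1) Choice of directions.} We claim that there are $g_1,\dots,g_k\in N^n$ such that, for all $c_1,\dots,c_k\in(A-A)^m$,
\begin{enumerate}
\item[(i)] if $\sum_lc_l*g_l\in G^n$, then every $c_l$ is a multiple of $\one$;
\item[(ii)] if $\sum_lc_l*g_l=0$, then every $c_l$ is zero.
\end{enumerate}
Choose the $g_l$ independently and uniformly. Fix $D\in\cD$ and a tuple $(c_l)$ that spans $D$ together with $\one$. The map
\[
(g_1,\dots,g_k)\longmapsto\sum_lc_l*g_l\bmod G^n
\]
is linear, with image $\big((G+D*N)/G\big)^n$. It therefore vanishes with probability $q^{-nf(D)}\le q^{-n\rho d(D)}$.

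This event is unchanged when a multiple of $\one$ is subtracted from $c_l$. So we may assume that each $c_l$ has first entry $0$ and all entries in $A+A-A-A$. The vectors of $D$ with first entry $0$ form a space of dimension $d(D)$, and are determined by some fixed set of $d(D)$ entries. Hence there are at most $a^{kd(D)}$ tuples to consider. By \eqref{eq:k}, the probability that (i) fails for a tuple spanning $D$ is at most $1/K$.

Given (i), a failure of (ii) requires $\sum_l\gamma_lg_l=0$ for a nonzero $\gamma\in(A-A)^k$. This has probability at most $a^kq^{-n\dim N}$. Taking for $D$ the span of $\one$ and a unit vector shows that $\rho\le\dim N$, so this probability is also at most $1/K$. The total is at most $(|\cD|+1)/K<1$, which proves the claim. Fix such $g_l$.

\emph{2) Communication.} User $i$ draws $\RU_{1,i},\dots,\RU_{k,i}$ independently and uniformly from $A$. Write $\mathbf U_l=(\RU_{l,i})_{i\in V}$. User $i$ announces the $i$th component of
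\[
\RF=\RZ_V^n-\sum_{l=1}^k\mathbf U_l*g_l ,
\]
which depends only on its own observation and randomness.

\emph{3) Perfect omniscience.} Modulo $G^n$, the transcript equals $-\sum_l\mathbf U_l*g_l$. By (i), it determines
\[
\Delta_l:=\mathbf U_l-\RU_{l,1}\one,\qquad l\in[k].
\]
Each user knows one entry of every $\mathbf U_l$. It therefore finds all the $\mathbf U_l$, and then $\RZ_V^n$.

\emph{4) Perfect alignment and leakage.} Put
\[
\RZ':=\RZ_V^n-\sum_l\RU_{l,1}g_l=\RF+\sum_l\Delta_l*g_l .
\]
Then $\RF$ and $(\RZ',\Delta)$ determine each other. Since $g_l\in N^n$, we have $\Zw^n=\RZ'+N^n$, which is perfect alignment. Moreover, $\RZ'$ is uniform on $G^n$ for each value of the private randomness, and so is independent of it. By (ii), the $\mathbf U_l$ are functions of $(\RZ_V^n,\RF)$. Consequently,
\begin{align*}
H(\RZ_V^n|\RF,\Zw^n)&\ge H(\RU_{1,1},\dots,\RU_{k,1}|\RZ',\Delta)=kh .
\end{align*}
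Finally, $k/n\to\rho\log q/\log a$ by the choice of $k$.
\end{proof}

Take $A=\{0,\dots,B-1\}$, so that $\rho=\rho_B$ and $a\le4B$. The differences $\RU_i-\RU_1$ are determined by the integer vector $(\RU_i-\min_j\RU_j)_{i\in V}$. This vector has a zero entry, so it takes at most $mB^{m-1}$ values. Hence $h\ge\log(B/m)$ and, as $h\ge0$,
\[
\frac h{\log a}\ge\frac{\log(B/m)}{\log4B}=1-\frac{\log4m}{\log4B}.
\]
If $B=p$, then $A=\Fp$ and $h=\log a=\log p$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pin}}

We first compute $f$ for any hypergraphical source. Identify $N$ with a space of vectors $y=(y_e)_{e\in E}$. The space $G$ is cut out by the equations stating that the users' copies of each edge are equal. Evaluated at $c*y$, these equations give the values $(c_i-c_j)y_e$ for $i,j\in e$.

Let $x_i\in D^*$ be the functional $c\mapsto c_i$. Let $\Lambda_{ij}\subseteq N^*$ be the span of the coordinate functionals of all edges containing both $i$ and $j$. Equality of row and column rank gives
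\begin{equation}\label{eq:tensor}
f(D)=\dim\sum_{i\ne j}(x_i-x_j)\otimes\Lambda_{ij}.
\end{equation}
The $x_i$ span $D^*$, and their differences span a space of dimension $d(D)$.

For a PIN, \eqref{eq:tensor} shows that $f(D_\cP)$ is at most the number of edge symbols crossing $\cP$. It is also at most $d(D_\cP)\nu$, where $\nu=\dim N=M-n_w$. Thus $\rho_\Pi\le r$, which is the upper bound. We may now assume $r>0$.

Regard the $M$ edge symbols as the edges of a multigraph, with edge set $\bar E$. Let $N$ be the row space of a $\nu\times M$ matrix with columns $w_b\in\Fq^\nu$, $b\in\bar E$. Fix $D\in\cD$, and put $\delta_b=x_i-x_j$ if $b$ joins $i$ and $j$. By \eqref{eq:tensor}, $f(D)$ is the rank of the vectors $\delta_b\otimes w_b$.

Let $S\subseteq\bar E$, let $\operatorname{rk}S$ be the rank of $(\delta_b)_{b\in S}$, and suppose that $(V,S)$ has $j$ components. Then $|\bar E\setminus S|\ge s(j-1)$ and $d(D)\le\operatorname{rk}S+j-1$. Therefore
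\[
|\bar E\setminus S|+\nu\operatorname{rk}S\ge r\,d(D).
\]
By the matroid union theorem (Lemma~\ref{lem:union} in the Appendix), there are disjoint sets $S_1,\dots,S_\nu\subseteq\bar E$ of total size at least $r\,d(D)$, on each of which the $\delta_b$ are independent. If $w_b$ is the $l$th unit vector for $b\in S_l$, the corresponding vectors $\delta_b\otimes w_b$ are independent. So some minor of order at least $r\,d(D)$ is a nonzero polynomial in the entries of the $w_b$, of degree at most $M$. For uniformly random $w_b$, Lemma~\ref{lem:sz} gives
\[
\Pr\{f(D)<r\,d(D)\}\le M/q .
\]

Set $B=\min\{p,\lfloor q^{1/(2m^2)}\rfloor\}$. If $B<2$, the exceptional fraction in the theorem exceeds one, and there is nothing to prove. Otherwise
\[
|\cD_B|\le(2B)^{m^2}\le2^{m^2}\sqrt q ,
\]
and so $\Pr\{\rho_B<r\}\le2^{m^2}M/\sqrt q$. The random matrix has rank $\nu$ with probability more than $1/4$. Conditioned on this event, $N$ is a uniform $\nu$-dimensional subspace, exactly as it is for a uniform wiretapper matrix of rank $n_w$. Hence $\rho_B\ge r$ outside the stated fraction.

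If $B=p$, as happens when $q\ge p^{2m^2}$, Theorem~\ref{thm:main} gives $\CO\ge r\log q$. If $B<p$, then $\log4B\ge(\log q)/(2m^2)$. Theorem~\ref{thm:main}, together with $\CO\ge0$, then gives $\CO\ge r\log q-2m^2r\log4m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:family}}

\emph{1) Rational subspaces.} Let $\bar\rho$ be the minimum of $\bar f(D)/d(D)$ over the subspaces $\langle\one\rangle\subsetneq D\subseteq\QQ^m$. It exists because the ratio takes finitely many values.

The space $(G+D*N)/G$ attached to $D_1+D_2$ is the sum of those attached to $D_1$ and $D_2$. The one attached to $D_1\cap D_2$ lies in their intersection. Hence $\bar f-\bar\rho\,d$ is a nonnegative submodular function on the subspaces containing $\one$, and a sum of two of its zeros is again a zero. So it has a largest zero $D_0\ne\langle\one\rangle$.

A permutation of the variables is an automorphism of $\QQ(t)$ fixing $\QQ$, and linear maps on individual users' coordinates commute with $z\mapsto c*z$. Thus every symmetry preserves $\bar f$, and hence $D_0$.

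The representation $\QQ^m/\langle\one\rangle$ of a doubly transitive group is irreducible. The same is true of a transitive group of prime degree, since it contains an $m$-cycle and $1+x+\dots+x^{m-1}$ is irreducible over $\QQ$. Therefore $D_0=\QQ^m$, and
\begin{equation}\label{eq:rational}
\bar f(D)\ge r\,d(D)\quad\text{for all rational }D\ni\one .
\end{equation}

\emph{2) Reduction modulo $p$.} If $\one,c_1,\dots,c_d$ is a basis of $D$, then $f(D)$ is the rank of the matrix obtained by stacking the blocks
\[
(c_l*\boldsymbol L(t))\,\boldsymbol H(t),\qquad l\in[d],
\]
where $c_l$ acts on each row of $\boldsymbol L(t)$. Specialization cannot increase rank. Taking $D=\Fp^m$ gives $\rho_\Pi\le r$ for every $t$, which is the upper bound.

Each $D\in\cD_B$ has such a basis of integer vectors with entries less than $B$ in absolute value. These vectors are also independent over $\QQ$. By \eqref{eq:rational}, the stacked matrix has a minor of order at least $rd$ that is a nonzero element of $\mathbb Z[t]$. Its degree is at most $\kappa_1$ and its coefficients are at most $\kappa_1B^{\kappa_1}$ in absolute value, where $\kappa_1\ge m^2$ depends only on the family.

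Take $B=\lfloor p^{1/(2\kappa_1)}\rfloor$. For large $p$, the coefficients are smaller than $p$, so the minor remains nonzero modulo $p$. By Lemma~\ref{lem:sz} and a union bound, $\rho_B\ge r$ for all but a fraction
\[
(2B)^{m^2}\kappa_1/p\le2^{m^2}\kappa_1/\sqrt p
\]
of the $t$. For the remaining $t$, Theorem~\ref{thm:main} gives $\CO\ge r\log p-2\kappa_1r\log4m$. The finitely many small primes are covered by increasing $\kappa$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}}

\emph{Part (a).} Let $k$ be the largest integer with $4^k\le m$. Assign a point $t_i\in\Fp^k$ to each user, and let the wiretapper observe the edge vector modulo
\[
N=\big\{\big(P(t_i-t_j)\big)_{i<j}:P\text{ a form of degree }k\big\}.
\]
The forms of degree $k$ in $k$ variables make up a space of dimension
\[
\nu=\binom{2k-1}k\le4^{k-1}\le m/4 .
\]

This is a polynomial family in the coordinates of the points. The rows of $\boldsymbol L$ correspond to the monomials, and $\boldsymbol H$ compares the two copies of each edge. Relabelling the users has the effect of permuting the points and multiplying some edge symbols by $(-1)^k$. So every permutation is a symmetry, and Theorem~\ref{thm:family} applies.

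To bound $r$, consider the vectors $((c_i-c_j)y_{ij})_{i<j}$, where $y\in N$ and $c$ is a unit vector. Group them by $c$, and group their coordinates into the sets $E_j=\{ij:i<j\}$. The $l$th unit vector gives zero on $E_j$ when $l>j$. The resulting matrix is thus block triangular, and its $j$th diagonal block spans the restriction of $N$ to $E_j$.

For $j>\nu$, the $\nu$ points $t_1-t_j,\dots,t_\nu-t_j$ have algebraically independent coordinates, so this block has rank $\nu$ over $\QQ(t)$. Hence
\[
r\ge\frac{(m-\nu)\nu}{m-1}>\frac34\nu .
\]
For large $p$, we can therefore choose points that satisfy the conclusion of Theorem~\ref{thm:family} and affinely span $\Fp^k$. Then $\CW-\CO\le\kappa$ and $\CO\ge\frac34\nu\log p$.

Now let $D$ consist of the vectors $(\phi(t_i))_{i\in V}$ with $\phi$ an affine function, so that $d(D)=k$. The product $(\phi(t_i)-\phi(t_j))P(t_i-t_j)$ is a form of degree $k+1$ evaluated at $t_i-t_j$. Thus
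\[
f(D)\le\binom{2k}{k+1}=\frac{2k}{k+1}\,\nu .
\]
By Lemma~\ref{lem:linear} and $k+1>\frac12\log m$,
\[
\CL\le\frac{2\nu}{k+1}\log p\le\frac{8\,\CO}{3(k+1)}\le\frac{6\,\CO}{\log m}.
\]

\emph{Part (b).} Let $\lambda$ be the minimum of $\dim\sum_{i\in C,j\notin C}\Lambda_{ij}$ over $\emptyset\ne C\subsetneq V$. By \eqref{eq:tensor} and Theorem~\ref{thm:main}, $\CW\le\lambda\log q$. Assume $\lambda>0$, and put $\theta=1/(6\sqrt m)$. By Lemma~\ref{lem:linear}, it suffices to prove
\[
f(D)\ge\theta\lambda\,d(D)\quad\text{for every subspace }D\ni\one .
\]

We use induction on $d=d(D)$, the case $d=0$ being trivial. Group the users into classes according to the value of $x_i$. For distinct classes $u,v$, let $\Lambda_{uv}$ be the sum of the $\Lambda_{ij}$ between them.

\emph{1) $d\le1/\theta$.} For a nonconstant $c\in D$, \eqref{eq:tensor} gives
\[
f(D)\ge f(\langle\one,c\rangle)=\dim\sum_{c_i\ne c_j}\Lambda_{ij}\ge\lambda\ge\theta\lambda d .
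\]

\emph{2) $\dim\Lambda_{uv}\ge\theta\lambda$ for some $u\ne v$.} Let $D'$ be the kernel of $x_u-x_v$. Restriction to $D'$ maps the space in \eqref{eq:tensor} onto the corresponding space for $D'$, and annihilates $(x_u-x_v)\otimes\Lambda_{uv}$. So $f(D)\ge f(D')+\theta\lambda$, and the induction hypothesis applies.

\emph{3) $d>1/\theta$, and $\dim\Lambda_{uv}<\theta\lambda$ for all $u\ne v$.} For each class $u$, choose $\lambda$ independent vectors from the spaces $\Lambda_{uv}$, $v\ne u$. Let $\omega_{uv}<\theta\lambda$ be the number taken from $\Lambda_{uv}$, and put $\omega_{uu}=0$.

Form a set $I$ by including each class independently with probability $8\theta<1$. The sum $\sum_{v\in I}\omega_{uv}$ has mean $8\theta\lambda$ and variance at most $8\theta^2\lambda^2$. Call $u$ \emph{good} if this sum is at least $4\theta\lambda$. By Chebyshev's inequality, this has probability at least $1/2$.

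Fix $d+1$ classes whose $x_u$ form a basis of $D^*$, and let $g$ be the number of good ones among them. Since $d>36\theta m$,
\[
\mathbb E\big[g-|I|\big]\ge\frac{d+1}2-8\theta m\ge\frac d4 .
\]
Fix $I$ with $g-|I|\ge d/4$. Modulo the span of $\{x_v:v\in I\}$, at least $d/4$ good classes have independent $x_u$. For each of them, the image of the space in \eqref{eq:tensor} contains $x_u\otimes\sum_{v\in I}\Lambda_{uv}$, which has dimension at least $4\theta\lambda$. These subspaces form a direct sum, so $f(D)\ge\theta\lambda d$. \hfill$\square$

\section{Conclusion and Future direction}\label{sec:conc}

Perfect alignment and non-interactive omniscience remain effective beyond trees, provided the communication is allowed to be nonlinear. Over large fields they determine $\CW$ and $\RL$ to within a constant for every PIN and almost every linear wiretapper. Linear schemes can lose a factor that grows with the number of users.

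Theorem~\ref{thm:main} leaves a gap of order $\log q$ when $\rho_B<\rho_\Pi$ already for a bounded $B$. The simplest instance is the source of Section~\ref{sec:example} with $\alpha=-1$. We do not know its capacity, or whether $\CO=\CW$ for it. It also remains to locate the worst-case loss of linear schemes on PIN sources between the orders $\log m$ and $\sqrt m$.

\appendix

\subsection{Proof of Lemma~\ref{lem:linear}}

\emph{Achievability part.} Lemma~\ref{lem:scheme} with $A=\Fq$ gives $\CO\ge\rho_{\mathrm{all}}\log q$. Assume $\rho_{\mathrm{all}}>0$, and let $T\subseteq N^n$ be the span of the $g_l$ in its proof. By (ii), $\dim T=k$. Let user $i$ announce $\RZ_i^n$ modulo the $i$th projection of $T$. This communication is linear.

Any $z\in G^n$ with zero transcript can be written as $\sum_lc_l*g_l$, so $z\in T$ by (i). If also $z_i=0$, the $i$th entries of the $c_l$ can be taken to be zero, and (i) gives $z=0$. So the users attain omniscience. Given $(\RF,\Zw^n)$, the source is uniform on a coset of $T$. Its position in that coset is a perfect key of $k\log q$ bits, and $k/n\to\rho_{\mathrm{all}}$.

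\emph{Converse part.} For a linear communication, the source values with zero transcript form a subspace
\[
S=\{z\in G^n:z_i\in S_i\text{ for all }i\},
\]
where $S_i$ is a subspace of user $i$'s observation space. Put $S^{(i)}=\{z\in S:z_i=0\}$ and $S^0=\sum_iS^{(i)}$. Let $T$ be a complement of $S^0\cap N^n$ in $S\cap N^n$.

We first bound the key length by $\dim T\log q$, up to lower-order terms. Let $\epsilon$ be the probability that some output differs from $\RK$. Starting from the actual source and private randomness, make $m$ steps. At step $i$, add an independent uniform element of $S^{(i)}$ to the source, and resample the private randomness of all users other than $i$. Each step preserves the joint law of the source and the randomness. It also leaves $\RF$ and the output of user $i$ unchanged. Hence the final outputs equal $\RK$ with probability at least $1-(m+1)\epsilon$.

Given the coset $\RZ_V^n+S^0$, the final state is independent of $\RK$. Fano's inequality therefore yields
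\begin{align*}
H(\RK|\RF,\Zw^n)&\le H(\RZ_V^n+S^0|\RF,\Zw^n)+H(\RK|\RZ_V^n+S^0)\\
&\le\dim T\log q+1+(m+1)\epsilon\log|\mathcal K| .
\end{align*}

It remains to show $\dim T\le n\rho_{\mathrm{all}}$. Let $D\in\cD$ have basis $\one,c_1,\dots,c_d$. Suppose that $y_1,\dots,y_d\in T$ and that $z=\sum_lc_l*y_l$ lies in $G^n$. Put $\tau_i=\sum_lc_{l,i}y_l\in T$. Then $z$ and $\tau_i$ have the same $i$th component, so $z\in S$ and $z-\tau_i\in S^{(i)}$. It follows that $\tau_i-\tau_j\in S^0\cap T=\{0\}$ for all $i,j$. As the $c_l$ are independent modulo $\one$, all the $y_l$ vanish.

Thus $(y_l)\mapsto\sum_lc_l*y_l$ embeds $T^d$ in $\big((G+D*N)/G\big)^n$, and $d\dim T\le nf(D)$. \hfill$\square$

\subsection{Standard lemmas used in the proofs}

\begin{lemma}[Schwartz--Zippel]\label{lem:sz}
A nonzero polynomial of degree at most $j$ over $\Fq$ vanishes at a uniformly random point with probability at most $j/q$.
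\end{lemma}

\begin{lemma}[{Matroid union \cite[Chapter 42]{Sch}}]\label{lem:union}
In a matroid on a finite set $\bar E$ with rank function $\operatorname{rk}$, the largest size of a union of $\nu$ independent sets is
\[
\min_{S\subseteq\bar E}\big(|\bar E\setminus S|+\nu\operatorname{rk}S\big).
\]
\end{lemma}

\end{document}
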